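# Unsupervised Tree Boosting Can Converge to the Wrong Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised tree boosting learns a distribution by repeatedly fitting a small tree to the current residuals and transforming the residuals by the CDF of that tree. Every step lowers the Kullback–Leibler divergence from the truth, and ensembles of small trees can approximate any bounded density. In supervised boosting the corresponding facts lead to convergence of the greedy algorithm. We show that here they do not. For every dimension $d\ge2$, every tree size $L\ge8$ and every learning rate, we construct a density, bounded away from zero and infinity, on which the population algorithm converges to a different density. The trees are exactly optimal, ties may be broken in any way, and the total variation error can be arbitrarily close to $1/2$. We also show that the limiting error never exceeds that of the best single tree. In the worst case, infinitely many trees are therefore exactly as good as one. In dimension one the algorithm converges whenever $L\ge3$. In every dimension, convergence is restored by allowing local steps and charging each step for the cells that it creates.

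## 1 Introduction

The theory of supervised tree boosting rests on a population result: given unlimited data, greedy fitting of trees of a fixed size reaches the optimum. Breiman (2004) proved this for AdaBoost with trees having more than $d$ leaves in dimension $d$. For squared loss it follows from the argument of Jones (1987). Consistency results for early stopping combine such convergence with control of the sampling error (Jiang, 2004; Zhang and Yu, 2005).

Awaya and Ma (2024) carried tree boosting over to density estimation. They add two distributions by composing their tree-CDFs, and they form a residual by applying a tree-CDF to an observation. The same transforms underlie the tree density destructors of Inouye and Ravikumar (2018). Awaya and Ma showed that each step reduces the Kullback–Leibler (KL) divergence, identified the optimal tree for a step, and proved that ensembles of trees with $d+1$ leaves approximate every bounded density. These results leave open whether the algorithm finds such an ensemble.

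We answer this question in the setting most favorable to the algorithm, in which the true distribution is known and the optimal tree is found at every step. Our results are as follows.

1. *Failure in two or more dimensions.* For $d\ge2$, trees with $L\ge8$ leaves and any learning rate, every run of the algorithm on a suitable target converges to the wrong density (Theorem 2). The target is a checkerboard on almost the whole sample space, and the fitted density equals one there at every iteration.

2. *The worst-case value of boosting.* The limiting KL error is at most that of the best single tree, and it is zero when $d=1$ and $L\ge3$ (Theorem 1). For $L\ge8$, the worst-case ratio of the two errors is thus $0$ when $d=1$ and $1$ when $d\ge2$ (Corollary 1).

3. *A convergent selection rule.* If local steps are allowed, and steps are ranked by gain per newly created cell, trees of bounded size suffice in every dimension (Theorem 3).

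Earlier guarantees for related procedures are of two kinds. Huber (1985) and Chen and Gopinath (2000) obtain weak convergence for projection pursuit and Gaussianization. Cranko and Nock (2019) obtain KL rates for multiplicative boosting under a weak learning assumption. Closest to our setting, Angelim (2026) proves geometric decay for compositions of conditional tree CDFs, assuming that every tree captures a fixed fraction of the remaining divergence; see also Wang, Awaya and Ma (2024) for conditional tree flows. We make no assumption about progress. In our example the residuals do converge weakly to the uniform distribution, although the fit is wrong.

The construction borrows an idea from transport equations. Aizenman (1978) and Depauw (2003) showed that a volume-preserving flow with bounded displacement can refine a pattern until it disappears. The work here lies in forcing an exactly greedy algorithm to produce such a flow.

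Appendix B proves Theorem 2, and Appendix A contains the remaining proofs.

## 2 Method and Results

We first fix the algorithm, and then treat univariate and multivariate distributions in turn.

### 2.1 Tree-CDFs and the Population Algorithm

Let $\mu$ be the uniform distribution on $\Omega=(0,1]^d$, and write $|A|=\mu(A)$. A *box* is a product of intervals $(a,b]$. A *tree* is a finite recursive partition of $\Omega$ by axis-aligned cuts at arbitrary positions.

Let $G$ be a probability measure with a positive density $g$ that is constant on the leaves of a tree $T$. Exactly one tree has the same shape and cut directions as $T$ and gives volume $G(A)$ to the leaf corresponding to each leaf $A$. The *tree-CDF* $\mathbf G$ maps each leaf of $T$ onto the corresponding leaf, by an increasing affine map in each coordinate. This is the composition of local moves defined by Awaya and Ma. It is a bijection with Jacobian $g$. The ensemble $F_k=G_1\oplus\cdots\oplus G_k$ has density
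$$
f_k(x)=\prod_{l=1}^k g_l\big(\mathbf G_{l-1}\circ\cdots\circ\mathbf G_1(x)\big).
$$

Given a distribution $P$, define the *excess* and the *score* of a box by
$$
e(A)=P(A)-|A|,\qquad S(A)=|A|\,\psi\big(e(A)/|A|\big),\qquad \psi(u)=(1+u)\log(1+u)-u .
$$
Then $0\le S(A)\le e(A)^2/|A|$. The *gain* of a tree is
$$
\Gamma(T)=\sum_{A}P(A)\log\frac{P(A)}{|A|}=\sum_A S(A),
$$
where $A$ runs over its leaves. By the chain rule,
$$
\mathrm{KL}(P\|\mu)=\Gamma(T)+\sum_A P(A)\,\mathrm{KL}\big(P(\cdot\mid A)\,\|\,\mu(\cdot\mid A)\big). \tag{1}
$$
We call the last sum the *within-leaf divergence*.

A *target* is a distribution $F^*$ with a positive density $f^*$ and $\mathrm{KL}(F^*\|\mu)<\infty$. Fix a tree size $L$ and a learning rate $c\in(0,1]$.

---

**Initialization.** Set $P_0=F^*$.

**Forward-stagewise fitting.** For $k=1,2,\dots$:

1. Choose a tree $T_k$ that maximizes the gain under $P_{k-1}$ among trees with at most $L$ leaves. Call this gain $\Gamma_k$.
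2. Set $G_k(A)=(1-c)|A|+cP_{k-1}(A)$ on the leaves of $T_k$.
3. Let the residual distribution $P_k$ be the image of $P_{k-1}$ under $\mathbf G_k$.

---

This is the algorithm of Awaya and Ma with their optimal tree, a single learning rate, and the true distribution in place of the sample. A maximizer exists because the gain is continuous in the cut positions, including where a leaf degenerates. A *run* is any sequence of choices allowed by step 1.

Put $D_k=\mathrm{KL}(F^*\|F_k)=\mathrm{KL}(P_k\|\mu)$. Concavity of the logarithm gives the known one-step bound
$$
D_{k-1}-D_k=\sum_A P_{k-1}(A)\log\frac{G_k(A)}{|A|}\ \ge\ c\,\Gamma_k . \tag{2}
$$
Hence $D_k$ decreases to a limit $D_\infty$, and $\sum_k\Gamma_k<\infty$.

### 2.2 Convergence for Univariate Distributions

The map $\mathbf G_k\circ\cdots\circ\mathbf G_1$ is piecewise affine, and we record its pieces in a tree $\mathcal T_k$. Let $\mathcal T_0$ have one leaf. To obtain $\mathcal T_k$, subdivide each leaf of $T_k$ by the restriction of $\mathcal T_{k-1}$ and apply $\mathbf G_k$. We call the leaves of $\mathcal T_k$ *cells* and denote their number by $N_k$. Each cell is the affine image of a box in the original coordinates.

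Let $\mathcal E_L(F^*)=D_0-\Gamma_1$ be the KL error of the best single tree with at most $L$ leaves.

**Theorem 1.** *For every target and every run:*

*(a) $D_\infty\le\mathcal E_L(F^*)$.*

*(b) If $L\ge2d+1$ and $\sum_k1/N_k=\infty$, then $D_\infty=0$. In particular, $D_\infty=0$ whenever $d=1$ and $L\ge3$.*

Remark: By (a), the limiting error tends to zero as $L\to\infty$, for any learning rate. A single tree already has this property, so the question is what the remaining trees add.

### 2.3 Failure for Multivariate Distributions

**Theorem 2.** *Let $d\ge2$, $L\ge8$, $c\in(0,1]$ and $\epsilon\in(0,1/2)$. There are a box $C$, a density $f_\infty$ and a function $h:\Omega\to\{-1,0,1\}$ such that*
$$
|f_\infty-1|\le\epsilon,\qquad f_\infty=1\text{ on }C,\qquad h=0\text{ off }C,\qquad \int h\,d\mu=0,\qquad \mu(h\ne0)\ge1-\epsilon,
$$
*and the following holds. For every $\eta\in(-1,1)$ and every run on the target*
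$$
f^*=f_\infty+\eta h,
$$
*we have $f_k=1$ on $C$ for all $k$, and $f_k\to f_\infty$ pointwise and in $L^1$. The set of runs does not depend on $\eta$. Moreover,*
$$
\mathrm{TV}(F^*,F_k)\ge\tfrac12|\eta|(1-\epsilon)\quad\text{for all }k,\qquad D_\infty=\int\psi(\eta h)\,d\mu\ \ge\ D_0-\epsilon^2 .
$$

Remark: For $|\eta|$ close to one, the total variation error is nearly $1/2$ and the KL error is nearly $\log2$. For small $\eta\ne0$, the algorithm fails on a target that is uniformly close to the uniform density. For $\eta=0$, the same sequence of trees converges to the truth. The fitted trees and their gains therefore cannot reveal whether the algorithm has succeeded.

**Corollary 1.** *Let $\rho(d,L,c)$ be the supremum of $D_\infty/\mathcal E_L(F^*)$ over all runs and all targets with $\mathcal E_L(F^*)>0$. For every $c\in(0,1]$,*
$$
\rho(d,L,c)=\begin{cases}0&\text{if } d=1\text{ and }L\ge3,\\ 1&\text{if } d\ge2,\text{ and }L\ge8\text{ or }L\le d.\end{cases}
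$$
*In particular, $\rho=1$ for every tree size when $d\ge7$.*

### 2.4 Connection to Mixing by Shear Flows

In supervised boosting, a leaf with a zero fitted value leaves the residuals in it unchanged. Here a leaf with no excess keeps its volume, but it can be moved. Suppose that a thin horizontal row has a little extra mass near its left end and a matching deficit near its right end. Correcting both ends translates the whole middle of the row.

We place infinitely many such imbalances in a narrow margin of the square, and a checkerboard in the interior. Correcting the margin shears the interior, alternately in the two directions, and each shear turns the checkerboard into a finer one. At every step, the next correction in the margin has a larger gain than any tree fitted to the current checkerboard. The checkerboard is therefore never fitted, although its contribution to the KL divergence stays constant.

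Two points take most of the proof. First, the desired tree must be exactly optimal, since an imprecise cut would create new structure. Second, when $c<1$ no imbalance is ever fully corrected, so the algorithm returns to every row infinitely often. We arrange that only the first visit to a row moves its middle.

### 2.5 Practical Considerations

The failure passes to finite samples under sufficiently early stopping. Let $\hat F_{n,K}$ be the fit after $K$ steps when $P_0$ is the empirical measure of $n$ independent observations. Here the empirical gain is maximized to within $1/n$, over trees with at most $L$ leaves, each of volume at least $n^{-1/3}$.

**Corollary 2.** *For a target from Theorem 2 with $\eta\ne0$, there is a sequence $K_n\to\infty$ such that, with probability tending to one,*
$$
\min_{K\le K_n}\mathrm{TV}(F^*,\hat F_{n,K})\ge\tfrac12|\eta|(1-2\epsilon).
$$

Theorem 1(b) ties failure to the growth of the number of cells, which suggests charging for that growth. Allow two kinds of step.

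- A *global step* uses any tree with at most $L$ leaves. Its gain and its updates are as above.
- A *local step* uses one split of a box $A$ into $A_l$ and $A_r$. Either the split belongs to $\mathcal T_k$, or $A$ lies inside a cell. In the second case we first add the split to $\mathcal T_k$, using at most $2d+1$ cuts. We then apply the local move on $A$ with
$$G(A_l\mid A)=(1-c)\mu(A_l\mid A)+cP_k(A_l\mid A),$$
and the identity outside $A$, to both $P_k$ and $\mathcal T_k$. The gain is $P_k(A)$ times the KL divergence between the Bernoulli laws with means $P_k(A_l\mid A)$ and $\mu(A_l\mid A)$.

A local step is a tree-CDF with at most $2d+2$ leaves. The *cost* of either kind of step is $1+N_{k+1}-N_k\ge1$.

**Theorem 3.** *Suppose that each step has a ratio of gain to cost at least half the supremum of this ratio. Then $D_k\to0$ for every dimension, tree size, learning rate and target.*

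Remark: This shows that bounded tree size is compatible with convergence. We make no claim of computational efficiency, since $N_k$ may be very large.

## 3 Concluding Remarks

For ensembles formed by composition, universal approximation and exact greedy descent do not imply convergence. In two or more dimensions, residualization can hide structure faster than the weak learner uncovers it.

Several cases remain open. We do not treat tree sizes $d+1\le L\le7$ for $d\ge2$, or stumps for $d=1$. We also do not treat the node-wise shrinkage and the preliminary fitting of margins used in the implementation of Awaya and Ma. Corollary 2 does not cover rapidly growing numbers of trees. Finally, our targets are discontinuous, and it would be useful to know how much smoothness guarantees convergence.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

(a) By (1), $D_{k-1}-\Gamma_k$ is the smallest within-leaf divergence of $P_{k-1}$ on a tree with at most $L$ leaves, and $T_k$ attains it. The image of $T_k$ under $\mathbf G_k$ is a tree of the same size, on which $P_k$ has the same within-leaf divergence. So $D_{k-1}-\Gamma_k$ is nonincreasing. It starts at $\mathcal E_L(F^*)$ and tends to $D_\infty$, because $\Gamma_k\to0$.

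For (b) we use the following lemma, which also applies to the steps of Theorem 3.

**Lemma 1.** *For every $\epsilon>0$ there is an $n$ such that, for all $k$, the cells of $\mathcal T_k$ can be subdivided to give a tree with at most $nN_k$ leaves and gain at least $D_k-\epsilon$ under $P_k$.*

(Proof) The gains of finer and finer dyadic grids under $F^*$ increase to $\mathrm{KL}(F^*\|\mu)$. So some tree $\Pi$, with $n$ leaves say, has within-leaf divergence at most $\epsilon$. Subdivide each cell by the image of $\Pi$. The within-leaf divergence of $P_k$ on the resulting tree equals that of $F^*$ on a refinement of $\Pi$, so it is at most $\epsilon$. Now apply (1). ∎

Every box is a leaf of a tree with at most $2d+1$ leaves, and scores are nonnegative. Lemma 1 therefore gives $\Gamma_{k+1}\ge(D_\infty-\epsilon)/(nN_k)$. Since $\sum\Gamma_k<\infty$ and $\sum1/N_k=\infty$, we get $D_\infty\le\epsilon$ for every $\epsilon>0$. When $d=1$, we have $N_k\le1+k(L-1)$. ∎

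### A.2 Proof of Corollary 1

Theorem 1 gives $\rho\le1$ and settles $d=1$. For $L\ge8$, apply Theorem 2 with $\eta=1/2$ and let $\epsilon\to0$. Then $\mathcal E_L\le D_0\le D_\infty+\epsilon^2$, while $D_\infty$ stays bounded below.

For $L\le d$, take the parity density $1+\frac12\prod_i(-1)^{\lceil2x_i\rceil}$. Every leaf is unrestricted in some coordinate, so it has zero excess. Hence $D_\infty=D_0=\mathcal E_L$. ∎

### A.3 Proof of Corollary 2

By the Vapnik–Chervonenkis inequality, the largest discrepancy $\Delta_n$ between the empirical measure and $F^*$ on boxes is almost surely $o(n^{-1/3})$. Fix such an outcome. We claim that, for each $k$, every subsequence has a further subsequence along which the first $k$ trees and their leaf masses converge to those of a population run.

Suppose that this holds for $k$, and work along the further subsequence. The fitted maps converge almost everywhere. The image $\hat P_k$ of $F^*$ under the fitted map therefore converges weakly to $P_k$, and hence uniformly on boxes. Its densities are eventually uniformly bounded.

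The preimage of a box is a disjoint union of at most $L^k$ boxes. So the empirical residual distribution differs from $\hat P_k$ by at most $L^k\Delta_n$ on every box. The function $u\log(u/v)$ is uniformly continuous where $0<v\le1$ and $u/v$ is bounded. It follows that the empirical gains converge to the population gains, uniformly over admissible trees.

By compactness, every limit point of the next tree maximizes the population gain. Appendix B shows that such a maximizer has exactly $L$ leaves, so no leaf degenerates. This proves the claim for $k+1$.

The fitted densities converge almost everywhere along these subsequences. Thus, almost surely,
$$\liminf_n\mathrm{TV}(F^*,\hat F_{n,K})\ge\tfrac12|\eta|(1-\epsilon)$$
for each fixed $K$. A diagonal choice gives $K_n$. ∎

### A.4 Proof of Theorem 3

By the chain rule, the gain of the tree in Lemma 1 is the sum of the local gains of its splits. There are fewer than $nN_k$ splits, and each is available as a local step of cost at most $2d+2$. Inequality (2) holds for both kinds of step. If $D_\infty>\epsilon$, we obtain
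$$
D_k-D_{k+1}\ \ge\ \frac{c\,(D_\infty-\epsilon)}{2(2d+2)n}\cdot\frac{1+N_{k+1}-N_k}{N_k}.
$$
The last factor is at least $\log\{(N_{k+1}+k+1)/(N_k+k)\}$, whose sum over $k$ diverges. This contradicts $D_0<\infty$. ∎

## Appendix B. Construction of the Target

We work in dimension two until the last subsection.

### B.1 Preparations

Put $m=L-5\ge3$, $\beta=1-c$ and $\lambda=\beta^2$. Fix $\theta>0$ with
$$
\theta\le\frac1{1000m},\qquad \lambda(1+3\theta)<1-2m\theta. \tag{3}
$$
Let $q$ be a large odd integer. The constants in $O(\cdot)$ and $\asymp$ depend only on $L$, $c$ and $\theta$. The notation $o(\cdot)$ refers to $q\to\infty$, uniformly in $\eta$, in all indices and in the iteration.

Write $s_j=q^{-j}$. For $j\ge100$ define
$$
\delta_j=q^5s_j,\qquad b_j=q^6s_j,\qquad w_j=s_j^{3/4},\qquad H_j=q^{-\lceil j/3\rceil},\qquad e_j=\delta_js_j/c .
$$
If $c<1$, let $\sigma_j$ be the largest power of $\lambda$ not exceeding $q^4s_j^2$. If $c=1$, let $\sigma_j=q^4s_j^2$. For large $q$ the $\sigma_j$ are strictly decreasing, and $e_j^2\asymp\sigma_jb_js_j$.

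Set $z_{100}=1/(4q)$ and $z_{j+1}=z_j+3s_j^{1/12}$, so that $z_j<1/(3q)$ for all $j$. Let
$$
M=(1/q,\,1-1/q],\qquad C=M^2,\qquad Q=(2/q,\,1-3/q]^2 .
$$

The construction has one *stage* for each $j\ge100$. Even stages are horizontal and odd stages are vertical. We describe horizontal stages; for vertical ones, exchange the coordinates.

Stage $j$ divides the plane, starting from $y=0$, into horizontal strips of three nested sizes:

1. *rows*, of height $s_j$;
2. *groups*, of height $s_{j-2}$;
3. *bands*, of height $H_j$.

The strip $\mathbb R\times M$ is a union of bands. Number the rows of each group $i=0,\dots,q^2-1$ from below, and put $\omega_j(y)=\sin(\pi i/2)$ on row $i$. A row is *active* if its *sign* $\omega_j$ is nonzero.

Each group contains an even number of active rows, and their signs alternate. Both neighbors of an active row are inactive. The *rank* $r\ge1$ of an active row is its position, counted from below, among the active rows of its band. Thus $r\le s_j^{-2/3}$ and $2rw_j\le2s_j^{1/12}$.

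### B.2 The Checkerboard

For even $j$, define a shear and a checkerboard on $\mathbb R^2$ by
$$
\Phi_j(x,y)=(x+\delta_j\omega_j(y),\,y),\qquad \chi_j(x,y)=(-1)^{\lceil x/s_{j-1}\rceil+\lceil y/s_{j-2}\rceil}.
$$
For odd $j$, exchange the coordinates. The limit
$$\Psi_j=\lim_{n\to\infty}\Phi_n\circ\cdots\circ\Phi_j$$
exists uniformly and moves each point by at most $2\delta_j$. Put
$$
h_j=\chi_j\cdot(\mathbf 1_Q\circ\Psi_j),\qquad h=h_{100}.
$$
Every $h_j$ vanishes outside $C$, and $\mu(h\ne0)=1-O(1/q)$.

**Lemma 2.** *We have $h_{j+1}\circ\Phi_j=h_j$. The integral of $h_j$ along every horizontal or vertical line is zero. For even $j$ and every box $I\times J$,*
$$
\Big|\int_{I\times J}h_j\Big|,\ \Big|\int_{I\times J}h_{j+1}\Big|\ \le\ \min(|I|,s_{j-1})\,\min(|J|,s_{j-2}).
$$

(Proof) Let $j$ be even. On row $i$ of a group,
$$\lceil y/s_j\rceil\equiv\lceil y/s_{j-2}\rceil+i\pmod2.$$
Since $\delta_j/s_{j-1}=q^4$ is odd, $\Phi_j$ changes the parity of $\lceil x/s_{j-1}\rceil$ exactly when $i$ is odd. Hence $\chi_{j+1}\circ\Phi_j=\chi_j$. Together with $\Psi_j=\Psi_{j+1}\circ\Phi_j$, this gives the first claim.

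For integers $a,a'$, put $v_{a,a'}=(as_{j-1},a's_{j-2})$. Since $\omega_n$ has period $s_{n-2}$, translation by $v_{a,a'}$ commutes with every $\Phi_n$ for $n\ge j$, and so with $\Psi_j$. Therefore
$$
h_j(\xi+v_{a,a'})=(-1)^{a+a'}\chi_j(\xi)\,\mathbf 1_Q\big(\Psi_j(\xi)+v_{a,a'}\big).
$$
The side of $Q$ is an even multiple of both $s_{j-1}$ and $s_{j-2}$. The sum over all $a$ for fixed $a'$ therefore vanishes, as does the sum over all $a'$ for fixed $a$. This gives the claim about lines.

Now sum over those $(a,a')$ for which $\xi+v_{a,a'}\in I\times J$. The nonzero terms are indexed by a product of two integer intervals, so the sum has absolute value at most one. Integrate over $\xi\in(0,s_{j-1}]\times(0,s_{j-2}]$. The set of $\xi$ whose orbit meets $I\times J$ has area $\min(|I|,s_{j-1})\min(|J|,s_{j-2})$.

The same argument applies to $h_{j+1}$, with $s_j$ in place of $s_{j-2}$. ∎

### B.3 The Margin and the Schedule

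Each active row of stage $j$ inside $\mathbb R\times M$ carries four *clusters*, named $X,X',Y',Y$ from left to right. A cluster is a run of adjacent boxes, called *pieces*. Each piece has the full height of the row, and the density is constant on it. The clusters $X$ and $Y'$ are *long*, with $m-1$ pieces. The clusters $X'$ and $Y$ are *short*, with one piece.

Let $(a_1,\dots,a_{m-1})$ be $(1,-1,\dots,1)$ for even $m$, and $(2,-1,1,\dots,-1)$ for odd $m$. The signs alternate, the absolute values do not increase, and the sum is one. In a row with sign $\omega$ and rank $r$, the clusters are as follows.

| Cluster | Excess of piece $l$ | Score of each piece | Anchor |
|---|---|---|---|
| $X$ | $\omega e_ja_l$ | $(1-rs_j)\sigma_j$ | left end at $z_j+(2r-1)w_j$ |
| $X'$ | $-\omega\beta e_j$ | $(1+\theta)\lambda\sigma_j$ | right end at $z_j+2rw_j-\omega\delta_j$ |
| $Y'$ | $\omega\beta e_ja_l$ | $(1+\theta)\lambda\sigma_j$ | left end at $1-z_j-2rw_j-\omega\delta_j$ |
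| $Y$ | $-\omega e_j$ | $(1+2\theta)(1-rs_j)\sigma_j$ | right end at $1-z_j-(2r-1)w_j$ |

When $c=1$, omit $X'$ and $Y'$.

A piece of area $v$ and excess $e$ has score $(1+O(e/v))e^2/(2v)$. By continuity, we can choose the widths to give exactly the scores in the table. These widths are $\asymp b_j$, and the density on each piece is $1+O(1/q)$.

The table gives the positions after all earlier shears have been performed. In the target, we displace the clusters horizontally by
$$
-\sum_{100\le n<j,\ n\text{ even}}\delta_n\omega_n(y), \tag{4}
$$
which is constant on each group of stage $j$. On any line, the displacement of a later stage relative to stage $j$ is at most $2\delta_j=o(s_j^{1/12})$. So all clusters are disjoint, and they lie within $1/(2q)$ of the boundary of $\Omega$.

Let $f_\infty$ have the prescribed values on the pieces and equal one elsewhere. The excesses in each row sum to zero, so $f_\infty$ is a density. The target is $f^*=f_\infty+\eta h$.

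**Visits.** Take a long and a short cluster in the same row, and let $B$ be the smallest box containing both. The lines through the sides of $B$ divide $\Omega$ into a $3\times3$ grid. A *pair tree* has the following $m+5=L$ leaves:

- the $m$ pieces of the two clusters;
- the *gap* between the clusters;
- four *outer leaves*, each a union of grid boxes.

Such a tree exists: cut out the row, and then cut it vertically. A step that uses a pair tree is a *visit*. We call $(X,X')$ the *left pair*, $(Y',Y)$ the *right pair*, and $(X,Y)$ the *crossing pair*. A row is *crossed* once its crossing pair has been visited.

**The schedule.** For $c<1$, the rounds are indexed by $\tau=\sigma_{100},\lambda\sigma_{100},\lambda^2\sigma_{100},\dots$. In round $\tau$, the *current stage* $j$ is the smallest index with $\sigma_j\le\tau$. Rows of earlier stages that carry clusters are *old*. A round has three phases.

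1. Visit the right pair of every old row once, in any order.
2. If $\tau=\sigma_j$, visit every crossing pair of stage $j$ once, in nondecreasing order of rank.
3. Visit the left pair of every old row once, in any order.

For $c=1$, the rounds are $\tau=\sigma_{100},\sigma_{101},\dots$ and consist of phase 2 alone. A visited cluster then has zero excess, and we discard it. In either case every round is finite.

At a given point of the schedule, call the residual density $p$ *regular* if the following conditions hold.

- (R1) $p=1+\eta\tilde h+\sum_iu_i$, where $u_i$ is supported on the pieces of stage $i$ and is constant on each. The function $\tilde h$ equals $h_{j+1}$ on the crossed rows of stage $j$, and $h_j$ elsewhere.
- (R2) In an uncrossed row the clusters are as in the table, displaced by those terms of (4) whose rows have not yet been crossed.
- (R3) In a crossed row the anchors are those of the table, without the terms involving $\omega\delta$. Each piece has its original mass, and its excess has been multiplied by $\beta$ at each visit to its cluster.

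The target is regular. Once stage $j$ is completely crossed, $\tilde h=h_{j+1}$ everywhere, because $h_j=h_{j+1}$ on inactive rows.

We record two consequences of regularity. First, in an uncrossed row of stage $i$, the left and right pairs have total excesses $c\omega e_i$ and $-c\omega e_i$. In a crossed row both totals are zero.

Second, give $X,X',Y',Y$ the *weights* $1,\,1+\theta,\,1+\theta,\,1+2\theta$. The *level* of a cluster of stage $i$ starts at $\sigma_i$ for $X,Y$ and at $\lambda\sigma_i$ for $X',Y'$. It is multiplied by $\lambda$ at each visit. Over all visits the area of a piece changes by a factor $1+O(1/q)$, so
$$
\text{score of a piece}=(1+o(1))\times\text{weight}\times\text{level}. \tag{5}
$$
The clusters of level $\tau$ are listed below. All others have level at most $\lambda\tau$.

| Phase | Clusters of level $\tau$ |
|---|---|
| 1 | old left pairs; old right pairs not yet visited in this round; crossing pairs of stage $j$ if $\tau=\sigma_j$ |
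| 2 | old left pairs; crossing pairs in the uncrossed rows of stage $j$ |
| 3 | old left pairs not yet visited in this round |

Let $E(x,y)$ be the integral of $\sum_{i\text{ even}}u_i(\cdot,y)$ over $(0,x]$. Then $E(1,y)=0$. Suppose that no vertical stage is partly crossed. By Lemma 2, $\tilde h$ has integral zero on each horizontal line. The vertical clusters below $C$ have total excess zero, because the signs within an uncrossed stage cancel. The same holds above $C$. Hence
$$
e\big((0,x]\times(0,y]\big)=\int_0^yE(x,v)\,dv\qquad\text{for }x\notin M,\ y\in M\cup\{0,1\}. \tag{6}
$$

**Lemma 3.** *Suppose that the residual density is regular, and that a pair may be visited next according to the schedule. In any pair tree for it, the gap and the outer leaves have zero excess. The residual density after the visit is regular.*

(Proof) By symmetry, let the pair be horizontal. Then no vertical stage is partly crossed, so (6) applies.

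Let $x$ be an end of $B$. On any horizontal line, the clusters between $x$ and the nearer side of $\Omega$ form complete left or right pairs of crossed rows. For a crossing visit, this uses the ordering by rank. For the other visits, it uses that the stage is completely crossed. Thus
$$
E(x,\cdot)=0\quad\text{at both ends }x\text{ of }B. \tag{7}
$$
By (6), the outer leaves and $B$ have zero excess.

The gap of a left or right pair has density one. The gap of a crossing pair contains $X'$ and $Y'$, all clusters of the later horizontal rows inside this row, and the whole of $\tilde h$ on this row. Its excess is again zero.

A cut through the interior of $B$ is vertical and has exactly the height of $B$. Move these cuts, keeping their order, so that each leaf $A\subset B$ has area $|A|+c\,e(A)$. The result is a tree of the same shape with the required leaf areas. Hence the tree-CDF is the identity outside $B$. Inside $B$, it multiplies the excess of each piece by $\beta$ and translates the gap.

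For a crossing visit, the translation is $c\omega e_j/s_j=\omega\delta_j$, so the tree-CDF agrees with $\Phi_j$ on the gap. It replaces $h_j$ by $h_{j+1}$ on the row, brings $X'$ and $Y'$ to their final anchors, and removes the corresponding term of (4) from the later stages. A left or right visit fixes all anchors and changes no other cluster. ∎

### B.4 Scores of Arbitrary Boxes

Fix a regular density in round $\tau$, with current stage $j$. The *halo* of a horizontal cluster of stage $i\le j$ is the box obtained by enlarging it on each side, by $s_i^{-1/10}b_i$ horizontally and by $s_i^{-1/10}s_i$ vertically. These two lengths are $o(w_i)$ and $o(H_i)$.

The halos of stage $i$ lie at distances between $z_i$ and $z_i+2.5s_i^{1/12}$ from the relevant sides of $\Omega$. Clusters of stages after $j$ lie at distance at least $z_{j+1}-2\delta_j$. This gives the following facts.

- The halos have positive distance from one another and from the boundary of $\Omega$.
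- Inside a halo, the density is one off its cluster.
- The halos of a long and a short horizontal cluster have disjoint projections on the $x$-axis.
- A horizontal and a vertical halo have disjoint projections on both axes.

**Lemma 4.** *(a) A box that is not contained in a halo has score $o(\tau)$.*

*(b) If a box $R$ lies in the halo of a cluster, then some piece $A$ of that cluster satisfies*
$$
S(R)\le\frac{|R\cap A|}{|A|}\Big(\frac{|R\cap A|}{|R|}\Big)^{1/2}S(A).
$$

(Proof) (a) Let $R=I\times J$, and write $[u]=|\int_Ru|/|R|^{1/2}$. It suffices to show that $[\tilde h]+\sum_i[u_i]=o(\sqrt\tau)$. We treat each stage as horizontal.

*Stages $i\le j$.* Put $\bar e_i=(\tau b_is_i)^{1/2}$. Every piece has excess $O(\bar e_i)$. We claim that for any box $R$, a single band contributes at most
$$
O(\bar e_i)\,\min(1,|I|/b_i)\,\min(1,|J|/s_i) \tag{8}
$$
to $|\int_Ru_i|$.

Within a band, the bounding boxes of the left pairs have disjoint projections on both axes, ordered by rank. At most four of them are cut by the boundary of $R$. Those contained in $R$ have consecutive ranks. The crossed ones contribute zero, and the uncrossed ones contribute an alternating sum with terms $\pm ce_i$. Right pairs behave in the same way. This gives the bound $O(\bar e_i)$.

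If $|I|<b_i$ or $|J|<s_i$, then $R$ meets $O(1)$ pieces of the band, and $|u_i|=O(\bar e_i/(b_is_i))$ on them. This gives the remaining factors in (8).

The box $R$ meets at most $2+|J|/H_i$ bands. With $\nu(v)=\min(v,1/v)^{1/2}$, we obtain
$$
[u_i]=O(\sqrt\tau)\Big\{\nu(|I|/b_i)\,\nu(|J|/s_i)+s_i^{1/2}/H_i\Big\}. \tag{9}
$$
If $R$ meets a cluster of stage $i$ but leaves its halo, then $|I|/b_i$ or $|J|/s_i$ is at least $s_i^{-1/10}$. The expression in braces is then at most $s_i^{1/20}+qs_i^{1/6}$. The sum of these bounds over $i\ge100$ is $o(1)$.

*Stages $i>j$.* Classify the rows by their remaining displacement in (R2). There are at most $3^{i-j}$ classes. Each class is a union of groups, so the signs of its active rows still alternate. The proof of (9) applies to each class, with $\sigma_i$ in place of $\tau$. Thus
$$
[u_i]=O\big(3^{i-j}\sqrt{\sigma_i}\big)=O\big((3/q)^{i-j}\sqrt\tau\big),
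$$
and the sum over $i>j$ is $o(\sqrt\tau)$.

*The checkerboard.* In each band of stage $j$, the function $\tilde h$ equals $h_{j+1}$ below some height and $h_j$ above it. Lemma 2 gives
$$
[\tilde h]\le4\sqrt{s_{j-1}s_{j-2}}+2\sqrt{s_{j-1}}\,s_{j-2}/H_j=O(q^{3/2}s_j).
$$
This is $o(\sqrt\tau)$, since $\tau\ge\sigma_j\asymp q^4s_j^2$.

(b) We may assume that $e(R)\ne0$. Let $t_1,\dots,t_n$ be the contributions to $e(R)$ from the pieces that $R$ meets, from left to right. Their signs alternate, and $|t_2|\ge\cdots\ge|t_n|$. If $n\ge2$, their sum therefore lies between $t_1$ and $t_2$. In every case there is a piece $A$ such that $e(R)$ lies between $0$ and $e(R\cap A)$.

Let $1+u$ be the density on $A$, and put $\gamma=|R\cap A|/|R|$. Near zero we have $u\psi'(u)\ge\frac32\psi(u)$, so $\psi(\gamma u)\le\gamma^{3/2}\psi(u)$. Hence
$$
S(R)\le|R|\,\psi(\gamma u)\le\gamma^{1/2}\,|R\cap A|\,\psi(u).\qquad∎
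$$

### B.5 The Optimal Tree Follows the Schedule

**Lemma 5.** *Partition the square into finitely many boxes and mark some of them. Suppose that their union $Z$ has a disconnected closure and positive distance from the boundary. Let $B$ be the smallest box containing $Z$. Then at least five boxes are unmarked.*

*If exactly five are unmarked, then one of them is a slab of $B$ that separates $Z$ into two boxes. The other four are unions of boxes of the $3\times3$ grid defined by $B$.*

(Proof) Some marked box reaches the top of $B$. Choose a box $R_\uparrow$ adjacent to it from above along a segment. This box is unmarked, lies above $B$, and has an $x$-projection overlapping that of $B$. Define $R_\downarrow$, $R_\leftarrow$ and $R_\rightarrow$ in the same way. These four boxes are distinct and disjoint from $B$. Since $Z\ne B$, a fifth unmarked box $R$ meets $B$.

Suppose that there are no others. Then $Z=B\setminus R$. This set has a disconnected closure only if $R$ crosses $B$, say from top to bottom, and leaves two boxes.

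Any box adjacent from above to either of these two must be $R_\uparrow$. So $R_\uparrow$ covers the top side of $B$. Likewise, the other three outer boxes cover the other sides, and $R\subset B$.

The grid box directly above $B$ can meet only $R_\uparrow$. The upper right grid box can meet only $R_\uparrow$ and $R_\rightarrow$. Whichever of these meets it contains all its points near the corner of $B$, so only one does. The remaining grid boxes are treated in the same way. ∎

**Proposition 1.** *Let $q$ be sufficiently large, and let the residual density be regular. Let $\Gamma^*$ be the largest gain of a pair tree that the schedule permits next. Every tree with at most $L$ leaves and gain at least $\Gamma^*$ is such a pair tree.*

(Proof) By Lemma 3 and (5), $\Gamma^*=(W+o(1))\tau$. In phases 1, 2 and 3 respectively,
$$
W=m+(m+1)\theta,\qquad W=m+2\theta,\qquad W=m+\theta .
$$
Let $T$ have gain at least $\Gamma^*$. Mark those leaves of $T$ that are contained in a halo.

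*Step 1: the marked leaves are close to $m$ pieces.* By Lemma 4, the unmarked leaves contribute $o(\tau)$, and each marked leaf contributes at most $(1+2\theta+o(1))\tau$. Since $(m-1)(1+2\theta)<m$, at least $m$ leaves are marked.

By Lemma 4(b), the marked leaves in one halo contribute at most the total score of its cluster. That cluster has at most $m-1$ pieces, so at least two halos are used. Lemma 5 now shows that exactly $m$ leaves are marked and five are unmarked. The marked leaves fill two boxes, which lie in different halos and have a common projection on one axis.

Subtracting the largest possible contribution of the other leaves shows that each marked leaf $R$ has score at least $(1-2m\theta)\tau$. Let $A$ be the piece given by Lemma 4(b). By (3), its cluster has level $\tau$, and
$$
|R\cap A|\ge0.99\max(|R|,|A|). \tag{10}
$$
Distinct marked leaves therefore correspond to distinct pieces. The weights of these $m$ pieces sum to at least $W-o(1)$.

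*Step 2: the pieces form a pair of the right type.* Two short clusters have only $2<m$ pieces. With two long clusters, the total weight is at most $m(1+\theta)$ in phase 1 and at most $m$ in phases 2 and 3. In each case this is less than $W$. So one cluster is long, the other is short, and all their pieces are used.

By the facts about projections of halos, the two clusters have the same orientation. Take it to be horizontal. The common projection is then an interval $J$ on the $y$-axis. By (10), the $y$-projection $J'$ of either row satisfies
$$|J\cap J'|\ge0.99\max(|J|,|J'|).$$
The two rows thus overlap and have nearly equal heights, so they coincide.

The pairs $(X,X')$, $(X,Y)$, $(X',Y')$ and $(Y',Y)$ have total weights
$$m+\theta,\qquad m+2\theta,\qquad m+m\theta,\qquad m+(m+1)\theta.$$
Compare these with $W$ and with the table of levels. The pair must be of the type visited in the present phase, and it has not yet been visited in this phase. The schedule therefore permits it, unless it is a crossing pair whose rank is not the smallest remaining one. In either case no vertical stage is partly crossed, so (6) holds.

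*Step 3: the cuts are exact.* Write $s,b,w,H,\bar e$ for the parameters of the stage containing this row. Let $\Gamma^0$ be the total score of the $m$ pieces.

Let $t\ge0$ be the smallest number such that each marked leaf has its vertical sides within $tb$, and its horizontal sides within $ts$, of the corresponding sides of its piece. By (10), $t=O(1)$. Moving a side inward reduces the first factor in Lemma 4(b), and moving it outward reduces the second. Since the pieces have width $\asymp b$, there is a constant $\kappa>0$ such that
$$
\sum_{R\text{ marked}}S(R)\le\Gamma^0-\kappa t\tau. \tag{11}
$$

Write the two marked boxes as $(x_1,x_2]\times J$ and $(x_3,x_4]\times J$. Let $x_1^0,\dots,x_4^0$ be the corresponding ends of the clusters. Only clusters of the same stage and rank meet the vertical strip between $x_l$ and $x_l^0$. Hence
$$
|E(x_l,y)-E(x_l^0,y)|=O(t\bar e/s), \tag{12}
$$
and this difference vanishes outside one row in each band.

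By (10), $J$ lies within the row and its two inactive neighbors. All earlier stages are completely crossed. So for $y\in J$, whatever the rank,
$$
E(x_1^0,y)=E(x_4^0,y)=0,\qquad E(x_2^0,y)=E(x_3^0,y).
$$
An unmarked leaf with $y$-projection $J$ therefore has excess $O(t\bar e)$. Its area is at least $ws/3$, so its score is
$$O(t^2\tau b/w)=o(t^2\tau).$$

By Lemma 5, every other unmarked leaf has its vertical sides among $0,x_1,x_4,1$. It has height at least $1/q$ and width at least $w/2$.

Suppose first that the schedule permits the pair. By (6), (7) and (12), such a leaf has excess $O(t\bar e/H)$. Its score is
$$
O\Big(t^2\tau\cdot\frac bw\cdot\frac{qs}{H^2}\Big)=o(t^2\tau).
$$
Together with (11), this gives
$$
\Gamma^*\le\Gamma(T)\le\Gamma^0-\kappa t\tau+o(t^2\tau).
$$
Since $\Gamma^0\le\Gamma^*$ and $t=O(1)$, we must have $t=0$. Thus $T$ is a permitted pair tree.

Suppose instead that the pair is a crossing pair whose rank $r$ is not minimal. Then $\tau=\sigma_j$, and the exact scores in the table give
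$$
\Gamma^0=(m+2\theta)(1-rs)\tau\le\Gamma^*-s\tau .
$$
Identity (7) may now fail, because of the uncrossed rows of smaller rank. By (8), these rows add $O(\bar e/H)$ to the excess of each remaining leaf. For a crossing pair, these leaves have area at least $1/(4q^2)$. The additional score is therefore
$$
O(q^2\bar e^2/H^2)=O(q^{10}s^{1/3})\,s\tau=o(s\tau),
$$
where we used $s\le q^{-100}$. It follows that
$$
\Gamma(T)\le\Gamma^*-s\tau-\kappa t\tau+o(t^2\tau)+o(s\tau)<\Gamma^*,
$$
which is a contradiction. ∎

### B.6 Proof of Theorem 2

First let $d=2$. Choose $q$ so large that Proposition 1 holds, $|f_\infty-1|\le\epsilon$, and $\mu(h\ne0)\ge1-\epsilon$. Lemma 2 gives $\int h\,d\mu=0$.

By Proposition 1, Lemma 3 and induction, every run follows the schedule. The maximizers at each step are the permitted pair trees whose pieces have the largest total score. Neither these trees nor their leaf masses depend on $\eta$.

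At each step, $g_k=1$ outside the visited pieces, and the tree-CDF maps each piece onto its new position. Hence $f_k=1$ outside the original pieces, and in particular on $C$. Consider a piece with original area $v$ and excess $e$. After $n$ visits its area is $v+(1-\beta^n)e$, so on the original piece
$$
f_k=1+(1-\beta^n)\,e/v .
$$
Every piece is visited infinitely often if $c<1$, and once if $c=1$. Thus $f_k\to f_\infty$ pointwise, with $|f_k-1|\le\epsilon$.

The total variation bound follows from $f^*-f_k=\eta h$ on $C$. Bounded convergence gives convergence in $L^1$ and $D_\infty=\int\psi(\eta h)\,d\mu$. Also,
$$
D_0=\int\psi(\eta h)\,d\mu+\int\psi(f_\infty-1)\,d\mu\le D_\infty+\epsilon^2 .
$$

For $d>2$, let $f_\infty$ and $h$ depend only on the first two coordinates, and take $C=M^2\times(0,1]^{d-2}$. Suppose that the current residual density is a regular density of the first two coordinates. The gain of any tree is then the average of the gains of its two-dimensional sections.

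If the tree cuts one of the other coordinates, every section has at most $L-1$ leaves. By Proposition 1, its gain is less than $\Gamma^*$. So every optimal tree cuts only the first two coordinates, and by induction the runs are those of the two-dimensional example. ∎
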